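# Tuck's incompressibility function: a singularity at every integer for random-matrix eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P_N(Q)$ be the probability density of Tuck's function $Q=D'^2/(D'^2-DD'')$, where $D$ is the characteristic polynomial of the circular $\beta$-ensemble, or of the Gaussian $\beta$-ensemble at the centre of the spectrum. For every fixed $\beta>0$, $P_N$ converges in $L^1$, and with all derivatives away from the integers. The limit $P(Q)$ is real analytic between consecutive integers and singular at every nonnegative integer. At $Q=k\ge1$ we find the form of the singularity, its exponent $\frac32(k-1)(1+\frac12\beta k)$, and its leading coefficient, which never vanishes. For the Gaussian unitary ensemble (GUE) the coefficients are explicit integrals of Bessel determinants. In particular, $P(Q)\sim-\frac{e^2-1}{2\pi^2}\log|Q-1|$ at $Q=1$, and there is a one-sided singularity $(2-Q)^{9/2}$ at $Q=2$.

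## 1. Introduction

Let $D(x)$ be a real analytic function with real zeros. Tuck's function

$$Q(x)=\frac{D'^2(x)}{D'^2(x)-D(x)D''(x)}\tag{1.1}$$

equals $k$ at a zero of multiplicity $k$, so its distribution measures how readily the zeros can be squeezed together. Berry and Shukla [1] studied its density $P_N(Q)$ for $N$ random zeros and found singularities at $Q=0$, $1$ and $N$. They obtained the large-$N$ limit for independent zeros, and left open both its existence and its form for the GUE.

The aim here is to obtain the limiting density for every strength of level repulsion, and to find all its singularities. There turn out to be infinitely many.

Fix $\beta>0$, let $N\ge2$, and write $\Delta$ for the Vandermonde product. We treat two ensembles together.

- *Gaussian:* $D(x)=\prod(x-x_j)$, where the $x_j$ have density proportional to $|\Delta(x)|^\beta\exp(-\frac12\sum x_j^2)$. Put $y_j=1/x_j$ and $\kappa=0$.
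- *Circular:* $D(x)=\prod\sin\frac12(x-\theta_j)$, where the $\theta_j$ have density proportional to $|\Delta(e^{i\theta})|^\beta$. Put $y_j=\cot\frac12\theta_j$ and $\kappa=1$.

In both cases $P_N$ is the density of

$$Q_N\equiv Q(0)=\frac{\left(\sum y_j\right)^2}{N\kappa+\sum y_j^2}.\tag{1.2}$$

**Theorem 1.** *There is a probability density $P$, depending on $\beta$ but the same for both ensembles, such that $P_N\to P$ in $L^1(0,\infty)$. On $(0,\infty)\setminus\mathbb Z$ the functions $P_N$ and $P$ are real analytic, and all derivatives converge locally uniformly. The function $\sqrt Q\,P(Q)$ extends analytically to $Q=0$ and is positive there.*

For an integer $k\ge1$, put

$$d=(k-1)\left(1+\tfrac12\beta k\right),\qquad \gamma=\tfrac32d,\qquad \Gamma_j=\Gamma\left(1+\tfrac12\beta j\right).$$

With $u_+=\max(u,0)$, the model singularity is

$$\sigma(u)=\begin{cases}-\dfrac{\cos(\frac12\pi d)\,u_+^\gamma+\cos(\pi d)\,(-u)_+^\gamma}{\Gamma(\gamma+1)\sin\pi\gamma}&(\gamma\notin\mathbb Z),\\[3mm] -\dfrac{u^\gamma}{\gamma!}\left(\dfrac{\cos\pi d}{\pi}\log|u|+\dfrac{\sin\pi d}{2}\operatorname{sgn}u\right)&(\gamma\in\mathbb Z).\end{cases}\tag{1.3}$$

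In each line the two trigonometric coefficients cannot both vanish, so $\sigma$ is never smooth at $u=0$.

We also need the circular ensemble with $k$ angles pinned at zero. The other $N-k$ angles then have density proportional to $|\Delta(e^{i\theta})|^\beta\prod|1-e^{i\theta_j}|^{\beta k}$. For these angles, $N^{-1}\sum\cot\frac12\theta_j$ converges in law, to the variable called $X_\beta(\beta k/2)$ by Assiotis, Gunes and Soor [2, section 3.2]. Let $\varphi_k(\lambda)$ be the characteristic function of the limit.

**Theorem 2.** *For every integer $k\ge1$ there are $C^\infty$ functions $A$ and $B$ such that, for small $u\ne0$,*

$$P(k+u)=A(u)+B(u)\,\sigma(u).\tag{1.4}$$

*The coefficient $b_k=B(0)$ is finite and strictly positive, and*

$$b_k=\frac{\sqrt k\,(2\pi)^{(k-1)/2}\beta^{\beta k(k-1)/2}}{2^{\gamma+1}\pi^k\,k!}\ \prod_{j=0}^{k-1}\frac{\Gamma_j\Gamma_{j+1}}{\Gamma_{k+j}}\ \int_{-\infty}^\infty|\lambda|^d\varphi_k(\lambda)\,d\lambda.\tag{1.5}$$

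*For every $N>k$, $P_N$ also has the form (1.4), with coefficients $b_{kN}\to b_k$. We have $b_{kN}>0$ for all $N>k$ in the circular ensemble, and for all sufficiently large $N$ in the Gaussian ensemble.*

For the GUE ($\beta=2$) the exponent is $\gamma=\frac32(k^2-1)$. The singularity is $-(Q-k)^\gamma\log|Q-k|$ for odd $k$ and $(k-Q)_+^\gamma$ for even $k$. With $I_\nu$ the modified Bessel function, the first two are

$$P(Q)=-\frac{e^2-1}{2\pi^2}\log|Q-1|+O(1)\qquad(Q\to1),\tag{1.6}$$

$$P(Q)=\text{smooth}+\frac{2\sqrt2\,e^4I_2(4)}{945\pi^2}\,(2-Q)_+^{9/2}\,\bigl(1+O(|Q-2|)\bigr)\qquad(Q\to2).\tag{1.7}$$

Since [1], the GUE average that generates the moments of $Q_N$ has been analysed by Mezzadri and Mo [3], and related to Painlevé III by Brightmore, Mezzadri and Mo [4]. Convergence of $Q_N$ in law follows from the convergence of characteristic polynomials to the stochastic zeta function. This was proved for $\beta=2$ in [5, 6] and for general $\beta$ in [7, 8]; see also [9]. We use it as an input. It does not give the regularity or the singularities of a limiting density, and we know of no earlier determination of these.

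For independent terms, (1.2) is the square of a self-normalized sum of the kind studied by Logan, Mallows, Rice and Shepp [10]. Infinite sequences of singularities, produced by $k$ equal dominant terms, were found by Derrida and Flyvbjerg [11] for randomly broken objects. The difficulty in our case is that the dominant terms interact with all the others, and the estimates must be uniform in $N$. We deal with this by integration by parts in the manner of Malliavin calculus, a method used for linear statistics of $\beta$-ensembles in [12].

Section 2 sets up the averages. Section 3 establishes analyticity by means of a flow that changes $\sqrt Q$ at unit speed. Section 4 treats the configurations where the flow breaks down, and derives (1.4). The coefficients are calculated in section 5, and evaluated for the GUE in section 6. Their positivity rests on a fact proved in the Appendix.

## 2. Ensemble averages and integration by parts

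In both ensembles the density of the $y_j$ is proportional to $|\Delta(y)|^\beta\prod w(y_j)$, where

$$w(y)=(\kappa+y^2)^{-M}\exp\left(-\frac{1-\kappa}{2y^2}\right),\qquad M=1+\tfrac12\beta(N-1).$$

We shall also need the system that remains when $k$ of the points are removed. So fix $k\ge0$ and $\alpha\ge0$, let $n=N-k\ge1$, and for $y\in\mathbb R^n$ define

$$S=\sum y_j,\qquad R^2=N\kappa+\sum y_j^2,\qquad T=\frac SR,$$

$$\omega_j=\frac{y_j}R,\qquad\rho_j=\frac{\kappa+y_j^2}{R^2},\qquad m_l=\sum\rho_j\omega_j^l.$$

Then $|m_l|\le1$ and $m_0=1-k\kappa/R^2\ge1/(k+1)$. The averages are

$$\langle F\rangle_{k,\alpha}=\frac1{Z_{k,\alpha}}\int_{\mathbb R^n}F\,R^{-\alpha}|\Delta(y)|^\beta\prod_{j=1}^nw(y_j)\,dy,\tag{2.1}$$

normalized so that $\langle1\rangle_{k,\alpha}=1$. The original ensemble is $k=\alpha=0$, and there $Q_N=T^2$. Constants may depend on $\beta$, $k$ and $\alpha$, but never on $N$.

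The vector fields

$$V_0=\frac1R\sum(\kappa+y_j^2)\partial_j,\qquad V_1=\frac1{R^2}\sum y_j(\kappa+y_j^2)\partial_j$$

satisfy

$$V_lR=m_{l+1}R,\qquad V_lT=m_l-Tm_{l+1}\qquad(l=0,1).\tag{2.2}$$

Let $\operatorname{div}$ denote divergence with respect to the measure in (2.1). Direct differentiation, as in the usual loop equations, gives

$$\begin{aligned}\operatorname{div}V_0&=Y-\beta kT-(\alpha+1)m_1,\\ \operatorname{div}V_1&=U+\tfrac12\beta T^2+\left(1-\beta k-\tfrac12\beta\right)\sum\omega_j^2-(\alpha+2)m_2,\end{aligned}\tag{2.3}$$

where

$$Y=\frac{1-\kappa}R\sum\frac1{y_j},\qquad U=\frac{n+\frac12\beta\kappa n(n-1)}{R^2}.$$

Let $\Omega$ be the set where the $y_j$ are distinct, and also nonzero if $\kappa=0$. Let $V$ be $V_0$, $V_1$ or $V_0-TV_1$. Its flow stays in $\Omega$ for all time. Indeed $|T|\le\sqrt n$, so $\log R$ changes at a bounded rate. Moreover all the $y_j$ solve the same scalar differential equation, of which $0$ is a solution when $\kappa=0$, so they cannot meet each other or, in that case, reach $0$.

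It follows that

$$\langle VF+F\operatorname{div}V\rangle=0\tag{2.4}$$

whenever $F$ is smooth on $\Omega$ and both $F$ and $VF+F\operatorname{div}V$ are integrable. To see this, let $J(t)$ be the Jacobian of the flow relative to (2.1). The derivative of $F(y(t))J(t)$ is $(VF+F\operatorname{div}V)(y(t))J(t)$. Integrate over $0\le t\le1$, average, and change variables.

**Lemma 1.** *Let $G=1+U+\frac12\beta T^2+|Y|$. There are $c,C>0$ such that $\langle e^{cG}\rangle_{k,\alpha}\le C$.*

*Proof.* For fixed $N$, $G$ is bounded in the circular case and polynomially bounded in the $x_j$ in the Gaussian case. So all its moments are finite.

Put $G_0=1+U+\frac12\beta T^2$. By (2.2) and (2.3), $|V_1G_0|\le CG_0$ and $\operatorname{div}V_1\ge G_0-C$. Taking $F=G_0^l$ in (2.4) gives $\langle G_0^{l+1}\rangle\le C(l+1)\langle G_0^l\rangle$. Hence the $L^l$ norms satisfy $\|G_0\|_l\le Cl$.

In the Gaussian case $V_0Y=-U-m_1Y$. Taking $V=V_0$ and $F=Y^{2l-1}$ gives

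$$\langle Y^{2l}\rangle\le C\langle(G_0+l)|Y|^{2l-1}\rangle+2l\langle G_0Y^{2l-2}\rangle.$$

By Hölder's inequality, $\|Y\|_{2l}^2\le Cl\|Y\|_{2l}+Cl^2$, so $\|Y\|_{2l}\le Cl$. Summing the exponential series completes the proof. ∎

## 3. $P_N(Q)$ in the large $N$ limit: between the integers

By (2.2),

$$E\equiv(V_0-TV_1)T=\sum\rho_j(1-T\omega_j)^2.\tag{3.1}$$

Where $E>0$, define $W=(V_0-TV_1)/E$, so that $WT=1$. Its adjoint is $W^*F=-WF-F\operatorname{div}W$. The flow of $W$ extends to complex times, in a disc whose size does not depend on $N$.

**Lemma 2.** *For each $\delta>0$ there are $t_0,C>0$ with the following property. If $y\in\Omega$ has $E\ge\delta$ and $|T|\le1/\delta$, then the integral curve $y(t)$ of $W$ through $y$, and the function $\operatorname{div}W$ along it, continue holomorphically to $|t|\le t_0$. There*

$$T(t)=T+t,\quad |R(t)|\ge\tfrac12R,\quad\sum|\omega_j(t)|^2\le2,\quad|\operatorname{div}W(y(t))|\le CG(y).$$

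*Proof.* Consider the complex ball $\sum|z_j-y_j|<\epsilon R$. On it $R(z)^2/R^2=1+O(\epsilon)$, so $R(z)$ is holomorphic. The vector $\omega$ changes by $O(\epsilon)$ in $\ell^2$, the vector $\rho$ by $O(\epsilon)$ in $\ell^1$, and $T$ by $O(\epsilon(1+1/\delta))$. So for $\epsilon$ small in terms of $\delta$ we have $|E|\ge\delta/2$ on the ball.

The components of $W$ are $R\rho_j(1-T\omega_j)/E$, so its $\ell^1$ norm on the ball is at most $CR$. Picard iteration in this norm gives the curve and the first three assertions. Next,

$$\operatorname{div}W=\frac{\operatorname{div}V_0-T\operatorname{div}V_1-V_1T-WE}{E}.$$

After halving $t_0$, Cauchy's estimate bounds $WE=dE/dt$. By (2.3), every remaining term except $Y$ is holomorphic and $O(1+U)$. In the Gaussian case,

$$W\sum\frac1{y_j}=\frac{T^2-n}{RE}.$$

Integrating this along the curve continues $Y(t)$ and gives $|Y(t)|\le C(|Y|+U)$. ∎

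With $J(t)=\exp\int_0^t\operatorname{div}W(y(t'))\,dt'$ we have

$$(W^*)^lF(y)=\left(-\frac d{dt}\right)^l\bigl[F(y(t))J(t)\bigr]_{t=0}.\tag{3.2}$$

Decrease $t_0$ so that $|J(t)|\le e^{cG/4}$, with $c$ as in Lemma 1. If $F(y(t))$ is holomorphic in the disc and bounded there by $C_Fe^{cG/4}$, then

$$|(W^*)^lF|\le C_F\,l!\,t_0^{-l}e^{cG/2}.\tag{3.3}$$

Now let $f$ be smooth with compact support, and suppose $E\ge\delta$ on the part of the support of $F$ where $T\in\operatorname{supp}f$. Apply (2.4) repeatedly with $V=V_0-TV_1$, dividing the integrand by $E$ each time. This gives

$$\langle f^{(l)}(T)F\rangle=\langle f(T)(W^*)^lF\rangle.\tag{3.4}$$

It remains to find where $E$ can be small. In the original ensemble define, for a nonempty set $I$ of indices,

$$e_I=1-\frac1{|I|}\Bigl(\sum_{j\in I}\omega_j\Bigr)^2.$$

**Lemma 3.** *Take any sequence of configurations of the original ensemble, with $N$ arbitrary, along which $E\to0$ and $T\to t\in\mathbb R$. Then $t^2$ is a positive integer, and along a subsequence there are sets $I$ of size $t^2$ with $e_I\to0$.*

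*Proof.* Here $\sum\rho_j=1$ and $\rho_j\ge\omega_j^2$. Let $I=\{j:|1-T\omega_j|\le\frac12\}$. Then $\sum_{j\notin I}\rho_j\le4E$, so $I$ is eventually nonempty.

For $j\in I$ we have $|T\omega_j|\ge\frac12$. Hence $t\ne0$, $|I|\le4T^2$ and $(1-T\omega_j)^2\le4T^2E$. Pass to a subsequence with $|I|=l$ constant. Then $\omega_j\to1/t$ on $I$.

If $I$ contains every index infinitely often, then $T=\sum\omega_j$ gives $t=l/t$. Otherwise $\kappa/R^2\le4E\to0$, and $\sum_I\rho_j\to1$ gives $l/t^2=1$. In both cases $t^2=l$ and $e_I\to0$. ∎

Let $p_N$ be the density of $T$ in the original ensemble. It is even, and $P_N(Q)=p_N(\sqrt Q)/\sqrt Q$. By Lemma 3, $E$ is bounded below, uniformly in $N$, when $T$ lies in a compact interval avoiding $\pm1,\pm\sqrt2,\pm\sqrt3,\dots$. Equations (3.3) and (3.4) with $F=1$ give, on such an interval,

$$\int|p_N^{(l)}|\le C\,l!\,t_0^{-l}\qquad(l=0,1,2,\dots).$$

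Consequently the $p_N$ extend to uniformly bounded holomorphic functions on a complex neighbourhood of each such interval.

We now use the known convergence of characteristic polynomials. With $x$ measured in mean spacings, $D(x)/D(0)$ converges in law, locally uniformly in $\mathbb C$, to the principal-value product $\prod(1-x/\lambda)$ over the points of the $\mathrm{Sine}_\beta$ process. This is [7, Theorems 1 and 3] for the circular ensemble and [8, section 6.4] for the Gaussian ensemble.

For this limit the denominator of (1.1) at $x=0$ is $\sum\lambda^{-2}>0$, and $Q$ is unaffected by rescaling $x$. So $Q_N$ converges in law, to the same limit in both ensembles, and by symmetry so does $T$. By Montel's theorem the limit law of $T$ has an analytic density $p$ away from $\pm1,\pm\sqrt2,\dots$, and $p_N\to p$ there with all derivatives. Since $p$ is even, $\sqrt Q\,P(Q)=p(\sqrt Q)$ is analytic at zero.

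This proves Theorem 1 except for the $L^1$ convergence and the inequality $p(0)>0$. We return to these at the end of section 5.

## 4. Singularities of $P_N(Q)$ at the integers

Fix $k\ge1$ and $N>k$, and put

$$a=d+1=k+\tfrac12\beta k(k-1).$$

By Lemma 3, a singularity at $Q=k$ can come only from a cluster of $k$ nearly equal $y_j$ that dominate the rest. We isolate such clusters, and then expand the Fourier transform of their contribution.

*Isolating the cluster.* For a set $I$ of size $k$, call its coordinates $z\in\mathbb R^k$ and the others $y\in\mathbb R^n$. Let $R$, $T$ and $\omega$ refer to $y$, as in section 2. When $\sum z_i\ne0$, write

$$z=\frac Rs\,\zeta,\qquad\zeta=h\,(1,\dots,1)+\eta,\qquad h=\sqrt{\frac{1-r^2-s^2}k}.\tag{4.1}$$

Here $\sum\eta_i=0$, $r=|\eta|$, and $s=\pm R/\sqrt{R^2+|z|^2}$ has the sign of $\sum z_i$. For $k=1$ the variable $\eta$ is absent. The normalized vector of the whole configuration is $\pm(\zeta,s\omega)$, so

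$$e_I=r^2+s^2,\qquad Q_N=(kh+sT)^2.\tag{4.2}$$

Choose a small $\varepsilon>0$, depending only on $\beta$ and $k$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ below $\varepsilon^2/2$ and to $0$ above $\varepsilon^2$. Put

$$\Xi=\sum_{|I|=k}\chi(e_I).$$

If $e_I\le\varepsilon^2$, the normalized coordinates in $I$ have modulus at least $k^{-1/2}-2\varepsilon$, and the others have modulus at most $\varepsilon$. Thus the terms of $\Xi$ have disjoint supports.

Consider first the weight $F=1-\Xi$ in the original ensemble. By Lemma 3, $E$ is bounded below on its support when $Q_N$ lies in a compact subset of $(k-1,k+1)$. By Lemma 2 each $e_I(y(t))$ is bounded and holomorphic, so each $W^j\Xi$ is bounded. Leibniz's rule in (3.2) gives $|(W^*)^lF|\le C_le^{cG/2}$. By (3.4), the contribution of $1-\Xi$ to $P_N$ is smooth on $(k-1,k+1)$, with every derivative locally bounded uniformly in $N$.

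*The measure of the cluster.* Let $\mu_N$ be the distribution of $kh+sT-\sqrt k$ under the weight $\Xi$. At fixed $y$, the Jacobian of (4.1) is

$$dz=R^k|s|^{-k-2}\,d\zeta=\frac{R^k|s|^{-k-1}}{\sqrt k\,h}\,d\eta\,ds,$$

where $d\eta$ is Euclidean measure on the hyperplane. The factors of the density that involve $z$ are

$$|\Delta(z)|^\beta\prod_i\Bigl(w(z_i)\prod_j|z_i-y_j|^\beta\Bigr)=|\Delta(z)|^\beta\prod_i|z_i|^{-2-\beta(k-1)}\Lambda(s/\zeta_i),$$

where

$$\Lambda(v)=\left(1+\frac{\kappa v^2}{R^2}\right)^{-M}\exp\left(-\frac{(1-\kappa)v^2}{2R^2}\right)\prod_j(1-v\omega_j)^\beta.$$

The powers of $R$ and $s$ combine to $R^{-a}|s|^d$. Therefore

$$\int f\,d\mu_N=\mathcal Z_N\iint|\Delta(\eta)|^\beta|s|^d\,\bigl\langle H\,f(kh+sT-\sqrt k)\bigr\rangle_{k,a}\,d\eta\,ds,\tag{4.3}$$

with

$$\mathcal Z_N=\binom Nk\frac{Z_{k,a}}{Z_{0,0}},\qquad H=\frac{\chi(r^2+s^2)}{\sqrt k\,h}\prod_{i=1}^k\zeta_i^{-2-\beta(k-1)}\Lambda(s/\zeta_i).$$

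Note that $H=k^a$ at $\eta=0$, $s=0$.

Since $M\le Cn$, for complex $|v|\le\frac14$ we have

$$\log\Lambda(v)=-\beta vT+O\bigl(|v|^2(1+U)\bigr)=O(|v|G).\tag{4.4}$$

If $|T|\le\frac12$, then (3.1) gives $E\ge m_0/4$. So Lemma 2 applies, and the bound $O(|v|G(y))$ holds along the complex curve $y(t)$ as well. For $\varepsilon$ small enough, (4.4) has three consequences.

(a) By Cauchy's estimate in $v$, every derivative of $H$ in $(\eta,s)$ is $O(e^{cG/4})$. When $|T|\le\frac12$, this also holds along $y(t)$.

(b) By (3.3), (3.4) and Lemma 1, every mixed derivative of $\langle H\,\delta(t-T)\rangle_{k,a}$ in $(\eta,s,t)$ is a measure of bounded mass on $|t|<\frac12$. So this density is smooth there, with every derivative locally bounded uniformly in $N$.

(c) $\mathcal Z_N$ is bounded. Indeed $\mu_N$ has mass at most $1$, while $H\ge C^{-1}e^{-cG/4}$ where $\chi=1$, and $\langle e^{-cG/4}\rangle$ is bounded below by Jensen's inequality.

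*The Fourier transform.* Put

$$\xi=\eta\left(\frac2{1+\sqrt{1-r^2}}\right)^{1/2},\qquad g=\frac{\sqrt k}{\sqrt{1-r^2}+\sqrt{1-r^2-s^2}}.$$

The phase then takes the exact form

$$kh+sT-\sqrt k=-\tfrac12\sqrt k\,|\xi|^2+s(T-sg).\tag{4.5}$$

The measure $|\Delta(\eta)|^\beta d\eta$ is $|\Delta(\xi)|^\beta d\xi$ times a smooth factor equal to $1$ at the origin.

Write $\hat F(\tau)=\int F(u)e^{i\tau u}du$. Let $K$ be the Fourier transform of the distribution $|s|^d$. Away from the origin,

$$K(t)=-2\Gamma(a)\sin(\tfrac12\pi d)\,|t|^{-a}.\tag{4.6}$$

We use three expansions, valid as $\tau\to\pm\infty$ for smooth $F$ with fixed compact support:

$$\iint|s|^dF(s,t)e^{i\tau st}ds\,dt\sim|\tau|^{-a}\sum_{j\ge0}\frac{\tau^{-j}}{j!}\int|\lambda|^d\lambda^j\,\partial_s^j\hat F(0,\lambda)\,d\lambda,\tag{4.7}$$

$$\int|s|^dF(s)e^{i\tau s}ds\sim\sum_{j\ge0}\frac{F^{(j)}(0)}{j!}(-i\partial_\tau)^jK(\tau),\tag{4.8}$$

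$$\int|\Delta(\xi)|^\beta F(\xi)e^{-i\tau|\xi|^2/2}d\xi\sim\sum_{j\ge0}F_j\,(i\tau)^{-d/2-j},\qquad F_0=\mathcal MF(0).\tag{4.9}$$

In each, every coefficient and remainder is controlled by finitely many derivatives of $F$.

In (4.7) the transform is in $t$. The left side equals $|\tau|^{-a}\int|\lambda|^d\hat F(\lambda/\tau,\lambda)\,d\lambda$, and Taylor's theorem applies because $\hat F$ decays rapidly in its second argument. Equations (4.8) and (4.9) are Erdélyi's endpoint expansions [13, sections 2.8 and 2.9]. For (4.9) one uses polar coordinates: the radial weight is $|\xi|^{d-1}$, and odd Taylor terms integrate to zero. Mehta's integral [14] gives

$$\mathcal M=\int|\Delta(\xi)|^\beta e^{-|\xi|^2/2}d\xi=(2\pi)^{(k-1)/2}\prod_{j=1}^k\frac{\Gamma_j}{\Gamma_1}.\tag{4.10}$$

Let $\psi$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Insert $\psi(T)+(1-\psi(T))$ in (4.3), with $f(u)=e^{i\tau u}$.

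In the first part, (b) lets us integrate over $T$ against a smooth density. Substitute $t=T-sg$ and apply (4.7).

In the second part $|T|\ge\frac14$. At fixed $y$ and $\xi$ substitute $s'=s(1-sg/T)$. For small $\varepsilon$ this map and its inverse have derivatives bounded uniformly in $T$, and $|s|^d$ is $|s'|^d$ times a smooth factor. Apply (4.8) with $\tau T$ in place of $\tau$, and average using (a) and Lemma 1.

Both parts give expansions in $|\tau|^{-a}\tau^{-j}$, with remainders uniform in $\xi$ and $N$. The coefficients are compactly supported functions of $\xi$ with uniformly bounded derivatives. Applying (4.9) to them, with $\sqrt k\,\tau$ in place of $\tau$, we obtain

$$\hat\mu_N(\tau)\sim(i\tau)^{-d/2}|\tau|^{-a}\sum_{j\ge0}C_{jN}\,\tau^{-j}\qquad(\tau\to\pm\infty).\tag{4.11}$$

Every coefficient and remainder bound is uniform in $N$, and

$$C_{0N}=k^{a-d/4}\,\mathcal M\,\mathcal Z_N\,\langle K(T)\rangle_{k,a}.$$

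The last average is the pairing of the distribution $K$ with the law of $T$. It is well defined because that law has a smooth density near zero.

*Inversion.* The standard transforms of $(\pm u)_+^\gamma$, $\log|u|$ and $\operatorname{sgn}u$ show that the function (1.3) satisfies

$$\hat\sigma(\tau)=(i\tau)^{-d/2}|\tau|^{-a}\qquad(\tau\ne0).$$

If $u^j\sigma(u)$ is cut off smoothly away from the origin, its transform at large $|\tau|$ is a nonzero constant times $\tau^{-j}\hat\sigma(\tau)$, up to a rapidly decreasing error. By Borel's lemma there is therefore a smooth compactly supported $\tilde B$, with $\tilde B(0)=C_{0N}$, such that $\mu_N-\tilde B\sigma$ has a rapidly decreasing transform. This difference is smooth on the whole line. Taking real parts, we may assume $\tilde B$ real.

By (4.2), the contribution of $\Xi$ to $P_N(Q)$ is

$$\frac{\mu_N(\sqrt Q-\sqrt k)+\mu_N(-\sqrt Q-\sqrt k)}{2\sqrt Q},$$

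and the second term is smooth. Write $\sqrt{k+u}-\sqrt k=u\,q(u)$, where $q$ is smooth and $q(0)=1/(2\sqrt k)$. The function $\sigma(uq)-q^\gamma\sigma(u)$ is smooth. This proves (1.4) for $P_N$, with

$$b_{kN}=(2\sqrt k)^{-\gamma-1}C_{0N}=2^{-\gamma-1}\sqrt k\,\mathcal M\,\mathcal Z_N\,\langle K(T)\rangle_{k,a}.\tag{4.12}$$

Finally let $N\to\infty$. The $\mu_N$ are tight, because the $Q_N$ are. So every subsequence has a further subsequence along which $\mu_N$, all the $C_{jN}$, and the smooth contribution of $1-\Xi$ converge. By uniformity (4.11) holds in the limit, and the same inversion shows that near $k$ the limit law has a density of the form (1.4).

Since $\sigma$ is not smooth, $B(0)$ is determined by $P$. Hence $b_{kN}\to b_k$ along the whole sequence, in both ensembles.

## 5. Strengths of the singularities: circular ensembles

Because $P$ is the same for both ensembles, we may calculate $b_k$ with $\kappa=1$. Then $\langle\cdots\rangle_{k,0}$ is the pinned ensemble of section 1. We first show that for every $l\ge0$

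$$\left|\left\langle\exp\left(i\lambda S/N-vR^2\right)\right\rangle_{k,0}\right|\le C_l|\lambda|^{-l},\tag{5.1}$$

uniformly in $v\ge0$ and $N>k$.

The field $L=V_0/(m_0R)$ satisfies $LS=1$. By (2.4), the left side of (5.1) is at most $(N/|\lambda|)^l\langle|(L^*)^le^{-vR^2}|\rangle$. Direct differentiation gives

$$V_0m_j=(j+2)(m_{j+1}-m_1m_j)+jR^{-2}m_{j-1}.$$

Together with (2.2) and (2.3), this shows by induction that $(L^*)^le^{-vR^2}$ equals $R^{-l}e^{-vR^2}$ times a polynomial in $T$ and $vR^2$ of degree at most $l$, with bounded coefficients. It is therefore $O(R^{-l}(1+|T|)^l)$. Since $N/R\le C\sqrt U$, Lemma 1 gives (5.1).

Now let $K_\epsilon(t)=\int|\lambda|^de^{i\lambda t-\epsilon\lambda^2}d\lambda$, the convolution of $K$ with a Gaussian. As $\epsilon\to0$ it tends to $K$ as a distribution, and uniformly on $|t|\ge\frac14$. So $\langle K_\epsilon(T)\rangle_{k,a}\to\langle K(T)\rangle_{k,a}$. Rescaling $\lambda$ gives

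$$R^{-a}K_\epsilon(T)=\int|\lambda|^d\exp(i\lambda S-\epsilon\lambda^2R^2)\,d\lambda.$$

By (5.1) and dominated convergence,

$$\mathcal Z_N\langle K(T)\rangle_{k,a}=\binom Nk\frac{Z_{k,0}}{Z_{0,0}}\,N^{-a}\int|\lambda|^d\,\langle e^{i\lambda S/N}\rangle_{k,0}\,d\lambda.\tag{5.2}$$

In the angles $\theta_j$, the normalization is Morris's integral [14]:

$$Z_{k,0}=\pi^n\,2^{-\beta n(n-1)/2-\beta kn}\prod_{j=0}^{n-1}\frac{\Gamma_{2k+j}\Gamma_{j+1}}{\Gamma_{k+j}^2\Gamma_1}.$$

The ratio telescopes:

$$\frac{Z_{k,0}}{Z_{0,0}}=\frac{2^{\beta k(k-1)/2}\,\Gamma_1^k}{\pi^k}\,\frac{\Gamma_n}{\Gamma_N}\prod_{j=0}^{k-1}\frac{\Gamma_j\Gamma_{N+j}}{\Gamma_{k+j}\Gamma_{n+j}}.$$

Since $\Gamma_{N+j}/\Gamma_{n+j}\sim(\beta N/2)^{\beta k/2}$,

$$\binom Nk\frac{Z_{k,0}}{Z_{0,0}}\,N^{-a}\longrightarrow\frac{\beta^{\beta k(k-1)/2}\,\Gamma_1^k}{\pi^k\,k!}\prod_{j=0}^{k-1}\frac{\Gamma_j}{\Gamma_{k+j}}.\tag{5.3}$$

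By (5.1) with $v=0$, the integral in (5.2) tends to $\int|\lambda|^d\varphi_k(\lambda)\,d\lambda$, which is finite. Equations (4.10), (4.12), (5.2) and (5.3) now give (1.5).

The Appendix shows that $\langle e^{i\lambda S}\rangle_{k,0}>0$ for all real $\lambda$. So $b_{kN}>0$ in the circular ensemble. It also follows that $\varphi_k\ge0$. As $\varphi_k$ is continuous and $\varphi_k(0)=1$, we get $b_k>0$. Theorem 2 is proved. ∎

We can now finish Theorem 1. By section 4 the limit law has no atoms at the positive integers, so $P$ integrates to one. Scheffé's lemma then gives $P_N\to P$ in $L^1$.

For the behaviour at zero, apply the Cauchy–Schwarz inequality in (3.4) with $F=1$, use (3.3), and let $N\to\infty$. This gives

$$\int_{-\epsilon}^\epsilon|p^{(l)}|\le C_l\left(\int_{-\epsilon}^\epsilon p\right)^{1/2}\qquad(0<\epsilon\le\tfrac12).$$

If $p(0)=0$, the right side is $O(\epsilon^{3/2})$, because $p$ is even. Then every derivative of $p$ vanishes at zero, and by analyticity $P=0$ on $(0,1)$. This is impossible, since $b_1>0$ makes $P$ diverge on both sides of $Q=1$. ∎

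## 6. Strengths of the singularities: GUE-distributed eigenvalues

For $\beta=2$ we have $d=k^2-1$, and (1.3) reduces to

$$\sigma(u)=-\frac{u^\gamma\log|u|}{\pi\,\gamma!}\quad(k\text{ odd}),\qquad\sigma(u)=\frac{(-u)_+^\gamma}{\Gamma(\gamma+1)}\quad(k\text{ even}).$$

The density corresponding to $\varphi_k$ was found by Assiotis, Bedert, Gunes and Soor [15, Theorem 1.5]. In Fourier form their result says that $\varphi_k$ is even and that, for $\lambda>0$,

$$\varphi_k(\lambda)=\Biggl(\prod_{j=0}^{k-1}\frac{(k+j)!}{j!}\Biggr)\frac{e^{-\lambda}}{(2\lambda)^{k^2/2}}\det\left[I_{k+i-j}(\sqrt{8\lambda})\right]_{i,j=1}^k.$$

Substitution in (1.5) gives

$$b_k=\frac{\sqrt k\,\prod_{j=0}^{k-1}j!}{2^{k^2+k/2-1}\,\pi^{(k+1)/2}}\int_0^\infty\lambda^{k^2/2-1}e^{-\lambda}\det\left[I_{k+i-j}(\sqrt{8\lambda})\right]_{i,j=1}^k\,d\lambda.\tag{6.1}$$

For $k=1$, termwise integration gives

$$b_1=\frac1\pi\sum_{m\ge0}\frac{2^m}{(m+1)!}=\frac{e^2-1}{2\pi},$$

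and hence (1.6).

For $k=2$, the series for a product of two Bessel functions gives

$$\left(I_2^2-I_1I_3\right)(\sqrt{8\lambda})=\sum_{m\ge0}\frac{(2m+4)!\,(2\lambda)^{m+2}}{m!\,(m+2)!\,(m+3)!\,(m+4)!}.$$

The integral in (6.1) is then $2\,{}_1F_1(\frac52;5;8)=e^4I_2(4)$, so $b_2=\sqrt2\,e^4I_2(4)/(16\pi^{3/2})$. Dividing by $\Gamma(\frac{11}2)=945\sqrt\pi/32$ gives (1.7).

The coefficients in (1.6) and (1.7) are approximately $0.324$ and $0.106$ in magnitude. At $Q=2$ the density has four continuous derivatives but not five, so this singularity would be very hard to see in a histogram. The next two are $(Q-3)^{12}\log|Q-3|$ and $(4-Q)_+^{45/2}$.

The additional singularities already occur for small matrices. In the Gaussian ensemble with $N=k+1$ only one point remains outside the cluster, so $T=\pm1$. By (4.6) and (4.12), $b_{kN}$ then vanishes exactly when $d$ is an even integer. For $N=2$ this agrees with the absence of a logarithm at $Q=1$ in [1, equation (3.15)]. For the $3\times3$ GUE it shows that $P_3(Q)$ has a singularity $(2-Q)_+^{9/2}$, besides those at $0$, $1$ and $3$.

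## 7. Concluding remarks

The exponent $\gamma$ has two sources, both visible in (4.5). The internal spread of the cluster enters quadratically and contributes $d/2$. The distance of the $k$ zeros from the point of observation enters through the saddle $sT$ and contributes $d$.

Formally setting $\beta=0$ gives $\gamma=\frac32(k-1)$. This matches the pole sum for independent zeros in [1, equation (5.12)], whose terms behave like $e^{-2\pi iQj}j^{-(3Q-1)/2}$ and so add in phase at every integer $Q$. This is only a consistency check, since our proofs assume $\beta>0$.

Lemma 1 bounds an exponential moment of $Q_N$ uniformly in $N$, so all the moments $\langle Q_N^m\rangle$ converge to those of $P$. We have not obtained a closed formula for $P$ between the integers. To the extent that the Riemann zeros follow the GUE, which remains conjectural, (1.6), (1.7) and (6.1) are predictions for the distribution of Tuck's function on the critical line.

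## Appendix. The pinned ensemble has a positive characteristic function

We use the construction of Bourgade, Nikeghbali and Rouault [16, Theorems 3.2 and 4.1]. The $n$ free points $e^{i\theta_j}$ of the pinned ensemble are the zeros of the polynomial $\Phi_n$ generated from $\Phi_0=1$ by Szegő's recursion

$$\Phi_{j+1}(z)=\Phi_j(z)\bigl(z-g_j(z)\bigr),\qquad g_j(z)=\bar\alpha_j\frac{\Phi_j^*(z)}{\Phi_j(z)},\qquad\Phi_j^*(z)=z^j\,\overline{\Phi_j(1/\bar z)}.$$

The deformed Verblunsky coefficients $g_j(1)$ are independent. For $j\le n-2$ they have densities proportional to $(1-|z|^2)^{\beta(n-j-1)/2-1}|1-z|^{\beta k}$ on the unit disc. For $j=n-1$ the density is proportional to $|1-z|^{\beta k}$ on the unit circle.

Put

$$\Psi_j=\frac{2\Phi_j'(1)}{\Phi_j(1)}-j,\qquad\frac{1+g_j(1)}{1-g_j(1)}=u_j+iv_j.$$

Then $\Psi_0=0$ and $\Psi_n=iS$. Since $g_j'(1)=-g_j(1)\operatorname{Re}\Psi_j$, logarithmic differentiation of the recursion gives

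$$\Psi_{j+1}=i\operatorname{Im}\Psi_j+(1+\operatorname{Re}\Psi_j)(u_j+iv_j).$$

So $\operatorname{Re}\Psi_j$ depends only on the $u$'s, and

$$S=\sum_{j=0}^{n-1}(1+\operatorname{Re}\Psi_j)\,v_j.$$

Given the $u$'s (with $u_{n-1}=0$), the $v_j$ are independent, with densities proportional to

$$\left((1+u_j)^2+v_j^2\right)^{-1-\beta(N-j-1)/2}.$$

These are Student laws. Each is a mixture of centred Gaussians, so its characteristic function is strictly positive. Multiplying these functions and averaging over the $u$'s gives $\langle e^{i\lambda S}\rangle_{k,0}>0$.
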